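# When the Slack Can Replace the Horizon: Projective Asymmetry in Online Linear Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which convex bodies the cancellation slack $\Delta_T$ can replace the horizon in the regret of online linear optimisation, at no cost in dimension. Closeness to a Euclidean ball does not suffice: almost Euclidean norm balls can force regret of order $\sqrt d$ at zero slack. We show that it suffices to bound $\rho(K)$, one plus the largest Minkowski asymmetry of a projective image of $K$. Over the projective images of any body, the minimax regrets at slack $n$ and at horizon $n$ agree up to a factor depending only on $\rho$. For projectively closed families, bounded $\rho$ is also necessary. As applications, we obtain the minimax slack rate on $\ell_p$ and Schatten balls for all $1<p<\infty$, and regret $O_\nu(1+\sqrt{\Delta_T})$ on bodies with a $\nu$-self-concordant barrier. The proof also shows that follow-the-leader has total loss $O(d\log 2d)(1+\Delta_T)$ on every convex body in $\mathbb R^d$. This is optimal up to the logarithm.

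## 1 Introduction

We consider online linear optimisation on a convex body $K$, with affine losses taking values in $[0,1]$. Let $\Delta_T$ be the loss of the best fixed action. When each round's minimum is zero, this is the cancellation slack of Mayo [2026], up to a factor two. On $\ell_p$ balls with $2\le p<\infty$, Mayo shows that the minimax rate in the slack is the minimax rate in the horizon, with $\Delta_T$ substituted for $T$. Which property of a body permits this substitution?

On a norm ball, the horizon rate is stable under passing to an equivalent norm. The slack rate is not (Proposition 4), so the answer cannot be an isomorphic property such as martingale type. Our answer is projective. Let $\rho(K)$ be one plus the supremum of the Minkowski asymmetry over projective images of $K$. Let $\bar V_n(K)$ be the supremum of their $n$-round minimax regrets. We prove that some learner, knowing neither the horizon nor the slack, achieves
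$$\mathrm{Reg}_T\le C(\rho(K))\,\bigl[1+\bar V_{\lceil\Delta_T\rceil}(K)\bigr].$$
For a family closed under projective maps, this yields a dichotomy. If the asymmetry is bounded, the slack and horizon rates coincide and are at most a power below one. Otherwise the horizon rate is linear, and the regret at slack one is unbounded.

**Approach.** Bounded $\rho$ limits the size of nearly triangular systems of losses and actions, which we call ladders. We read the actions of follow-the-leader (FTL) backwards and store a ladder on a stack. Each stack position costs at most $\Delta_T$, and a counting argument bounds the remaining loss independently of $T$. This bound on FTL forces a power-law horizon rate. We then sort the losses into layers, each played on a few projective images. The power law makes the layers summable.

**Scope and outline.** The learner of Theorem 1 comes from minimax duality, and we make no computational claim for it. Section 2 gives the results. Section 3 treats FTL, Section 4 the passage from horizon to slack, Section 5 the converse, and Section 6 the applications. The remaining proofs are in the appendices.

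### 1.1 Related work

Table 1 lists the closest bounds.

*Table 1. Regret in terms of the slack. In row 3, $G$ bounds the gradients and $W$ is a mean width, of order $\sqrt d$ on the Euclidean ball.*

| Method | Regret | Decision set |
|---|---|---|
| Regularised leader [Mayo, 2026] | Minimax rate | $\ell_p$ balls, $2\le p<\infty$ |
| Norm perturbations [Mayo, 2026, after Abernethy et al., 2019] | $O(d+\sqrt{d\Delta_T})$ | Symmetric bodies |
| Curvature revocation [Sakaue, 2026] | $O(GW+\sqrt{GW\Delta_T})$ | All bodies, convex losses |
| FTL [Mayo, 2026] | $O(p/\log p)(1+\Delta_T)$ | $\ell_p$ balls, $2\le p<\infty$ |
| Theorem 1 (**this work**) | $O_\rho(1+\bar V_{\lceil\Delta_T\rceil})$ | All bodies |
| Corollary 5 (**this work**) | Minimax rate | $\ell_p$ and Schatten balls, $1<p<\infty$ |
| FTL, Theorem 2 (**this work**) | $O(d\log2d)(1+\Delta_T)$ | All bodies |

Mayo's learner is explicit and has a sharp leading constant, which we do not recover. Barrier methods give small-loss bounds with a factor $\log T$ [Rakhlin and Sridharan, 2013]. For $N$ experts, FTL has loss at most $N(1+\Delta_T)$ [see Blum and Mansour, 2007]. Other adversarial analyses of FTL use curvature [Huang et al., 2017]. Hildebrand [2013] uses different projective invariants to bound barrier parameters from below.

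Several of our tools are borrowed. Ladders resemble the triangular systems of James [1964] and the eluder sequences of Russo and Van Roy [2013]. We use the be-the-leader inequality [Kalai and Vempala, 2005] and the exchange step for barycentric spanners [Awerbuch and Kleinberg, 2008]. The link between regret and martingales follows Abernethy et al. [2009] and Rakhlin and Sridharan [2017], and the submultiplicativity argument follows Pisier [1975]. Our layers adapt those of Auer [2002], with rare updates as in Abbasi-Yadkori et al. [2011].

## 2 Protocol and main results

### 2.1 Protocol and projective geometry

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. A *loss* is an affine map $K\to[0,1]$. In round $t$ the learner plays $x_t\in K$ and then sees a loss $\ell_t$. Put
$$L_t=\sum_{s\le t}\ell_s,\qquad \Delta_t=\min_KL_t,\qquad S_t=\sum_{s\le t}\ell_s(x_s),\qquad \mathrm{Reg}_t=S_t-\Delta_t.$$
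We call $\Delta_t$ the *slack*. On a symmetric body with support function $h$, the losses $\frac12(h(\theta_t)+\langle\theta_t,\cdot\rangle)$ give half of Mayo's slack and regret. FTL plays any minimiser of $L_{t-1}$.

Let $V_n(K)$ be the minimax regret over sequences of length at most $n$. Let $R_n(K)$ be the minimax regret over all finite sequences with slack at most $n$. Randomisation does not help the learner, since losses are affine. We have
$$\sqrt n/3\le V_n\le R_n,\qquad V_n\le V_{n+1}\le V_n+1,\qquad V_0=0.\tag{1}$$
For the first inequality, play $f$ or $1-f$ at random, where $f$ has range $[0,1]$, and apply Khintchine's inequality.

An *envelope* is an affine function $e$ that is strictly positive on $K$. It defines the *projective image* $K_e=\{(1,x)/e(x):x\in K\}$, a base of the cone over $K$. The affine functions on $K_e$ are the ratios $f/e$ with $f$ affine on $K$. Write $\|f\|_e=\max_K|f|/e$, omitting the subscript when $e=1$. Define
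$$\rho(K)=\sup\Big\{\sum_i\|f_i\|_e:\ e\text{ an envelope},\ f_i\ge0\text{ affine},\ \sum_if_i\le e\Big\},\qquad \bar V_n(K)=\sup_eV_n(K_e).$$
Both quantities are unchanged when $K$ is replaced by $K_e$.

The Minkowski asymmetry $\mathfrak m(K)$ is the least $s$ such that $z-K\subseteq s(K-z)$ for some $z\in K$. For fixed $e$, the first supremum equals $1+\mathfrak m(K_e)$ [Matsumoto and Kimura, 2018, Theorem 1]. Hence $\rho(K)=1+\sup_e\mathfrak m(K_e)\le d+1$.

**Notation.** Logarithms are natural unless a base is shown, and $\asymp$ denotes equality up to constant factors. All random sequences are finitely supported, and $\mathbb E_{t-1}$ conditions on the past.

### 2.2 Regret guarantees

**Theorem 1 (The slack replaces the horizon).** *For every $\rho\ge2$ there are $C<\infty$ and $\gamma<1$ with the following property. If $\rho(K)\le\rho$, some learner satisfies*
$$\mathrm{Reg}_T\le C\bigl[1+\bar V_{\lceil\Delta_T\rceil}(K)\bigr]$$
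*on every loss sequence and at every horizon. Moreover, for all $n\ge1$,*
$$\bar V_n(K)\le\sup_eR_n(K_e)\le C\,\bar V_n(K),\qquad \bar V_n(K)\le32n^\gamma.$$

**Theorem 2 (FTL on every convex body).** *With any tie-breaking, FTL satisfies:*

*(a) $S_T\le6\rho\,8^\rho(1+\Delta_T)$ if $\rho(K)\le\rho$;*

*(b) $S_T=O(\nu\log2\nu)(1+\Delta_T)$ if $K$ has a $\nu$-self-concordant barrier, and hence $S_T=O(d\log2d)(1+\Delta_T)$ always;*

*(c) $S_T\le(d+1)(1+\Delta_T)+d\log T$.*

*On the $d$-simplex, $S_T\le A(1+\Delta_T)$ fails for every $A<d+1$.*

Since FTL needs no description of $K$, part (b) covers any number of experts whose loss matrix has rank at most $d$.

### 2.3 Minimax regret

For a family $\mathcal K$ of bodies of arbitrary dimensions, let $V_n(\mathcal K)$ and $R_n(\mathcal K)$ be the suprema over its members.

**Theorem 3 (Characterisation).** *Let $\mathcal K$ be nonempty and closed under taking projective images. The following are equivalent.*

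1. *The Minkowski asymmetry is bounded on $\mathcal K$.*
2. *$R_n(\mathcal K)\le CV_n(\mathcal K)$ for some $C$ and all $n\ge1$.*
3. *$R_n(\mathcal K)\le Cn^\gamma$ for some $C$, some $\gamma<1$ and all $n\ge1$.*
4. *$R_1(\mathcal K)<\infty$.*
5. *$V_n(\mathcal K)=o(n)$.*
6. *FTL satisfies $S_T\le A(1+\Delta_T)$ throughout $\mathcal K$, for some $A$.*

Closure cannot be dropped, even for symmetric bodies.

**Proposition 4 (Almost Euclidean balls).** *For $0<\eta\le1$ and $d\ge1$, there is a symmetric body with $B_2^{d+1}\subseteq K\subseteq(1+2\eta)B_2^{d+1}$ such that $V_n(K)\le2\sqrt n$ for all $n$, but $R_0(K)\ge\eta\sqrt d/6$.*

**Corollary 5 (Norm balls and barriers).** *For $n\ge1$, the following rates hold and are attained without knowing $n$.*

*(a) Let $K$ be the unit ball of $\ell_p^m$, or of the Schatten $p$-norm on $m\times m$ matrices. Then*
$$R_n(K)\asymp_p\begin{cases}\sqrt n,&1<p\le2,\\ \min\{n^{1-1/p},\,m^{1/2-1/p}\sqrt n\},&2\le p<\infty.\end{cases}$$

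*(b) If $K$ has a $\nu$-self-concordant barrier, then $R_n(K)\asymp_\nu\sqrt n$.*

Part (b) covers intersections of $\nu$ ellipsoids, and bodies defined by a $\nu\times\nu$ linear matrix inequality, in any dimension.

## 3 Ladders and the loss of the leader

Appendix A proves the results of this section.

### 3.1 Ladders

**Definition 6 (Ladder).** Let $0<\delta\le1<Q$. A *$(\delta,Q)$-ladder* is a finite sequence of pairs $(f_i,b_i)$, with $f_i\ge0$ affine and $b_i\in K$, such that $v_i=f_i(b_i)>0$ and
$$\sum_{j<i}f_i(b_j)\le\delta v_i,\qquad f_i(b_j)\le Qv_i\quad(j>i).$$

**Lemma 7 (Ladder length).** *There is no $(\delta,Q)$-ladder of length $k+1$ in either of these cases:*

*(a) $\rho(K)\le\rho$, $k=\lfloor3\rho\rfloor$, $\delta=2^{-k-1}$ and $Q=2$;*

*(b) $K$ has a $\nu$-self-concordant barrier, $k=O(\nu\log2\nu)$ is suitably chosen, $\delta=1$ and $Q=k+1$.*

### 3.2 A stack of actions

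The next procedure is used only in the analysis. Put $\operatorname{lev}(v)=\lfloor\log_Q(1/v)\rfloor$ for $0<v\le1$, and $\operatorname{lev}(0)=\infty$.

> **Procedure 1 (Ladder stack).** Start with an empty stack. Suppose it holds $(f_i,b_i)_{i\le m}$ when a point $z\in K$ arrives. Let $n_i=\operatorname{lev}(f_i(b_i))$ and $n_{m+1}=\infty$.
>
> 1. For $i\le m+1$, let $\phi_i(z)$ be the maximum of $f(z)$ over losses $f$ with $\sum_{j<i}f(b_j)\le\delta f(z)$.
> 2. Record the *excess* $\varepsilon(z)=\phi_{m+1}(z)$.
> 3. Find the least $i$ with $\operatorname{lev}(\phi_i(z))<n_i$. If there is one, delete the entries in positions $i,\dots,m$ and push $(f,z)$, where $f$ attains $\phi_i(z)$.

A loss $\ell$ either meets the constraint defining $\phi_{m+1}(z)$ or violates it. In both cases,
$$\ell(z)\le\varepsilon(z)+\delta^{-1}\sum_{j\le m}\ell(b_j).\tag{2}$$

**Lemma 8 (Total excess).** *Suppose $K$ has no $(\delta,Q)$-ladder of length $k+1$. Then the stack never holds more than $k$ entries, and the excesses sum to at most $\sum_{i=1}^k(1-1/Q)^{-i}$. For $M\ge1$, at most $(2+\log_QM)^k$ arrivals have excess at least $1/M$.*

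### 3.3 Two consequences

Feeding the leaders to the stack in reverse order gives the first consequence.

**Proposition 9 (FTL against the slack).** *Under the hypothesis of Lemma 8, FTL satisfies*
$$S_T\le\frac k\delta\,\Delta_T+\sum_{i=1}^k(1-1/Q)^{-i}.$$

In the two cases of Lemma 7, the right side is at most $k2^{k+1}(1+\Delta_T)$ and $k(\Delta_T+3)$, respectively. These are Theorem 2(a) and (b).

The second consequence replaces the usual determinant potential.

**Lemma 10 (Growth of envelopes).** *Take $k,\delta$ from Lemma 7(a), and put $\Gamma=2k/\delta$. Suppose envelopes $1=e_0\le e_1\le\dots\le e_J\le M$ satisfy $\|e_s\|_{e_{s-1}}\ge\Gamma$ for $1\le s\le J$. Then $J\le(2+\log_2M)^{k+1}$.*

## 4 From the horizon to the slack

Appendix B proves the results of this section.

### 4.1 Martingales and power-law scaling

**Lemma 11 (Regret and martingales).** *Let $u_\star$ denote a minimiser of $L_T$.*

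*(a) $R_n(K)\le\sup\mathbb E\sum_{t\le T}(\mathbb E_{t-1}\ell_t-\ell_t)(u_\star)$, the supremum being over $T$ and random loss sequences with $\Delta_T\le n$. The same bound holds for $V_n(K)$, with $T=n$.*

*(b) If the affine functions $\xi_t$ are martingale differences with $\|\xi_t\|\le1$, then $(\mathbb E\|\sum_{t\le n}\xi_t\|^2)^{1/2}\le8V_n(K)$.*

*(c) If adapted losses $g_t$ have at most $N$ nonzero terms on every path, then $\mathbb E\|\sum_t(\mathbb E_{t-1}g_t-g_t)\|\le15V_N(K)$.*

**Lemma 12 (Power-law scaling).** *Suppose FTL on $K$ always satisfies $S_T\le A(1+\Delta_T)$, where $A\ge1$. Then, for all $m,n\ge1$,*
$$V_{mn}(K)\le32m^\gamma V_n(K),\qquad\gamma=1-\frac1{2A\log\lceil64A^2\rceil}.$$

On $\ell_p$ balls of unbounded dimension, necessarily $\gamma\ge1-1/p$. The lemma therefore forces $A=\Omega(p/\log p)$, which is the order of Mayo's coefficient for FTL.

### 4.2 Layers of losses

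Fix a slack budget $n\ge1$, and take $\Gamma$ from Lemma 10. Layer $j\ge1$ keeps an affine function $F^j$ and an envelope $e^j$, both initially $1$. Set $e^0=1$ permanently. A nonzero loss $\ell_t$ is processed as follows.

1. Assign it to the least $j\ge1$ with $\|\ell_t\|_{e^j}>2^{-j}$. Such a $j$ exists because all but finitely many envelopes equal $1$.
2. Add $\ell_t/n$ to $F^j$.
3. If now $\|F^j\|_{e^j}\ge\Gamma$, *reset* the envelope: $e^j\leftarrow F^j$.

Minimality of $j$ and the bound $e^j\le1+L_T/n$ give
$$\ell_t\le2^{1-j}e^{j-1}\ \text{ for losses in layer }j,\qquad e^j(u_\star)\le2\ \text{ if }\Delta_T\le n.\tag{3}$$
Lemma 10 shows that layer $j$ has only polynomially many resets in $j$, and at most $2^jn\,\mathrm{poly}(j)$ losses. By Lemma 12, it contributes at most $2^{-(1-\gamma)j}\,\mathrm{poly}(j)\,\bar V_n(K)$.

**Proposition 13 (Known slack budget).** *If $\rho(K)\le\rho$ and $n\ge1$, then $R_n(K)\le C(\rho)\bar V_n(K)$.*

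Restarts remove the knowledge of $n$ and complete the proof of Theorem 1.

## 5 Necessity of bounded asymmetry

**Proposition 14 (Large asymmetry).** *Let $n\ge1$ and $\rho(K)>8^n$. On some projective image of $K$ there is a random sequence of $n$ losses, always of slack at most one, on which every learner has expected loss $n/2$.*

Appendix C proves this and Proposition 4.

*Proof of Theorem 3.* By closure, (1) says that $\rho$ is bounded on $\mathcal K$. Theorems 1 and 2 then give (2), (3) and (6). Each of these implies (4), and (3) implies (5). If (1) fails, Proposition 14 gives $R_1(\mathcal K)\ge n/2-1$ and $V_n(\mathcal K)\ge n/2-1$ for all $n$. So (4) and (5) both fail. ∎

## 6 Norm balls and barriers

On the bodies of Corollary 5, passing to a projective image increases the horizon regret by at most a constant factor.

**Proposition 15 (Projective images of standard bodies).**

*(a) The balls of Corollary 5(a) satisfy $\rho(K)=O_p(1)$ and $\bar V_n(K)=O_p(V_n(K))$.*

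*(b) A body with a $\nu$-self-concordant barrier satisfies $\rho(K)=O(\nu)$ and $\bar V_n(K)=O(\nu\sqrt n)$.*

For (a), we build every norm $\|\cdot\|_e$, up to constants, from the original dual norm and a Euclidean norm. Appendix D gives the proof and deduces Corollary 5.

## 7 Discussion

For projectively closed families, one geometric condition decides whether the slack can replace the horizon, whether the horizon rate is sublinear, and whether FTL has a bounded loss ratio. For other families we prove only that bounded $\rho$ suffices for Theorem 1.

The constants leave gaps. At slack one, the worst regret over projective images lies between order $\log\rho$ and $2^{O(\rho)}$. The best horizon-free coefficient for FTL in dimension $d$ lies between $d+1$ and $O(d\log2d)$. We also do not know an efficient learner attaining Theorem 1.

## Appendix A. Ladders and FTL

### A.1 Ladder length

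We use four facts from Nesterov and Nemirovskii [1994, Chapter 2 and Section 5.1].

- **(N1)** Every convex body in $\mathbb R^d$ has an $O(d)$-self-concordant barrier.
- **(N2)** If $K$ has a $\nu$-self-concordant barrier, the cone over $K$ has a $\nu'$-self-concordant barrier $F$, with $\nu'=O(\nu)$ and $F(tw)=F(w)-\nu'\log t$.
- **(N3)** Let $w$ be interior to this cone, and put $\|b\|_{F,w}^2=\langle\nabla^2F(w)b,b\rangle$. The unit ball of this norm about $w$ lies in the cone. For $b$ in the cone, $\|b\|_{F,w}\le-\langle\nabla F(w),b\rangle$.
- **(N4)** A body with a $\nu'$-self-concordant barrier lies between an ellipsoid and its concentric dilation by $1+3\nu'$.

*Proof of Lemma 7.* *Part (a).* Given a ladder of length $k+1$, put $g_i=2^if_i/v_i$ and $e=1+\sum_ig_i$. Then
$$e(b_j)\le1+2\sum_{i<j}2^i+2^j+\delta\sum_{i>j}2^i\le1+(2^{j+1}-4)+2^j+2<3g_j(b_j).$$
Hence $\sum_j\|g_j\|_e>(k+1)/3>\rho$, a contradiction.

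*Part (b).* Let $g\ne0$ be linear and nonnegative on the cone, and let $b$ lie in the cone. By (N3), $g(b)/g(w)\le\|b\|_{F,w}\le-\langle\nabla F(w),b\rangle$. Integrating along $w+tb$ gives
$$F(w)-F(w+b)\ge\log\frac{g(w+b)}{g(w)}\ge0.\tag{4}$$

Take a $(1,Q)$-ladder of length $n$. Identify $b_j$ with $(1,b_j)$, and regard $g_i=f_i/v_i$ as linear. Choose an interior point $\zeta$ of the cone with $g_i(\zeta)\le1$ for all $i$, and put
$$w_0=\frac{\zeta+\sum_jb_j}{nQ+1},\qquad w_i=w_{i-1}+b_i.$$
Then $g_i(w_0)\le1$, so $g_i(w_{i-1})\le2$, while $g_i(b_i)=1$. By (4), each step lowers $F$ by at least $\log(3/2)$. Also $w_n+\zeta=(nQ+2)w_0$. Therefore
$$n\log(3/2)\le F(w_0)-F(w_n+\zeta)=\nu'\log(nQ+2).$$
This fails at $n=Q=k+1$ for some $k=O(\nu\log2\nu)$. By (N1), we may always take $\nu=O(d)$. ∎

### A.2 The stack

*Proof of Lemma 8.* *Invariant.* We show that the stack is always a ladder with $n_1\le\dots\le n_m$. Suppose $z$ is pushed at position $i$, and let $j<i$. Minimality of $i$ gives $\operatorname{lev}(\phi_j(z))\ge n_j$, so
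$$\phi_j(z)\le Q^{-n_j}<Qv_j.$$
If $f_j(z)>v_j$, then $f_j$ meets the constraint defining $\phi_j(z)$, and so $f_j(z)\le\phi_j(z)$. In either case $f_j(z)\le Qv_j$. The new entry satisfies the first ladder inequality by construction. Since $\phi_i(z)\le\phi_j(z)$, its level is at least $n_j$. This proves the invariant, and hence $m\le k$.

*Counting.* Each push strictly decreases the word $(n_1,\dots,n_m,\infty,\infty,\dots)$ in lexicographic order. So no word is produced twice.

An arrival with positive excess causes a push. If the resulting word has last finite letter $n$, that excess is at most $Q^{-n}$. There are $\binom{n+i-1}{i-1}$ nondecreasing words of length $i$ ending in $n$. The total excess is therefore at most
$$\sum_{i=1}^k\sum_{n\ge0}\binom{n+i-1}{i-1}Q^{-n}=\sum_{i=1}^k(1-1/Q)^{-i}.$$
An excess of at least $1/M$ produces a word whose first $k$ letters lie in $\{0,\dots,\lfloor\log_QM\rfloor,\infty\}$. This gives the last claim. ∎

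*Proof of Proposition 9.* Feed $x_T,x_{T-1},\dots,x_1$ to the stack, and apply (2) to $\ell_t$ when $x_t$ arrives. Lemma 8 bounds the sum of the excesses.

Fix a stack position. A leader $x_u$ pushed there is charged for the rounds in an interval $a<t\le u-1$. Since $x_u$ minimises $L_{u-1}$,
$$\sum_{a<t<u}\ell_t(x_u)=L_{u-1}(x_u)-L_a(x_u)\le\Delta_{u-1}-\Delta_a.\tag{5}$$
The intervals belonging to one position are disjoint, and $\Delta_t$ is nondecreasing. Each of the $k$ positions is thus charged at most $\Delta_T$. ∎

*Proof of Lemma 10.* Choose $z_s$ with $e_s(z_s)\ge\Gamma e_{s-1}(z_s)$. Group the indices by $\lfloor\log_2e_s(z_s)\rfloor$, giving at most $1+\log_2M$ groups. For $u>s$ in one group,
$$e_s(z_u)\le e_{u-1}(z_u)\le e_u(z_u)/\Gamma\le(\delta/k)\,e_s(z_s).$$
Feed the points of this group to a fresh stack, in decreasing order of index. When $z_s$ arrives, the loss $e_s/M$ shows that its excess is at least $1/M$. By Lemma 8, the group has at most $(2+\log_2M)^k$ members. ∎

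### A.3 The coefficient $d+1$

*Proof of the remaining claims of Theorem 2.* *Part (c).* Let $y_0,\dots,y_d$ span a simplex of maximal volume in $K$. Initialise $b_i=(1-1/T)u_\star+y_i/T$, so that $L_T(b_i)\le\Delta_T+1$.

For $t=T,\dots,1$, let $c_0,\dots,c_d$ be the barycentric coordinates of $x_t$ in the current simplex, and put $c=\max\{1,c_0,\dots,c_d\}$. Nonnegativity gives $\ell_t(x_t)\le c\sum_i\ell_t(b_i)$. Hence
$$\ell_t(x_t)-\sum_i\ell_t(b_i)\le1-1/c\le\log c.$$
If $c>1$, replace a vertex having $c_i=c$ by $x_t$. This multiplies the volume by $c$. The initial volume is $T^{-d}$ times the maximum, so the terms $\log c$ sum to at most $d\log T$.

An initial vertex, held for rounds $a<t\le T$, is charged at most $\Delta_T+1-\Delta_a$. Together with (5), this charges each of the $d+1$ positions at most $\Delta_T+1$.

*The simplex.* First give vertex $i\in\{0,\dots,d\}$ the loss $i/(d+1)$. The leader is unique from then on. In each later round give it loss one, and give the other vertices zero. After $m(d+1)$ such rounds, $S_T\ge m(d+1)$ and $\Delta_T=m$. ∎

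## Appendix B. From the horizon to the slack

### B.1 Martingale estimates

*Proof of Lemma 11.* *Part (a).* Fix $T$ and a finite set of losses containing zero. Restrict the adversary to this set and to admissible sequences. Every admissible prefix can be continued by zeros. Backward induction with the minimax theorem gives the value
$$\max\ \mathbb E\Big[\sum_{t\le T}\min_K\mathbb E_{t-1}\ell_t-L_T(u_\star)\Big],$$
where the maximum is over laws on admissible sequences. This is at most the stated supremum. Padding with zeros covers shorter sequences.

Learners form a product of copies of $K$, which is compact, and the regret on a fixed sequence is continuous in the learner. Any finitely many sequences fit in one finite game. The finite intersection property therefore gives one learner for all sequences. Compactness also shows that optimal learners exist.

*A pathwise inequality.* Let $\|\xi_t\|\le1$, with $N'$ nonzero terms. Run an optimal $N$-round learner on the losses $(1-\xi_t)/2$. Skip rounds with $\xi_t=0$, and restart after every $N$ remaining rounds. Its action $x_t^+$ depends only on earlier terms, and
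$$\max_K\sum_t\xi_t\le\sum_t\xi_t(x_t^+)+2\lceil N'/N\rceil V_N.$$
Doing the same for $-\xi_t$ gives
$$\Big\|\sum_t\xi_t\Big\|\le|Z^+|+|Z^-|+2\lceil N'/N\rceil V_N,\qquad Z^\pm=\sum_t\xi_t(x_t^\pm).\tag{6}$$
For martingale differences, $\mathbb E(Z^\pm)^2\le\mathbb EN'$.

*Part (b).* Take $N=n$. By (6) and (1), the $L^2$ norm is at most $2\sqrt n+2V_n\le8V_n$.

*Part (c).* Given the whole original process, draw each $g_t'$ independently from the conditional law of $g_t$ given its past. By Jensen's inequality, it suffices to bound $\mathbb E\|\sum_t\xi_t\|$ for $\xi_t=g_t'-g_t$. These are martingale differences in the joint filtration, with $\|\xi_t\|\le1$ and $\mathbb EN'\le2N$. Now (6) gives the bound $2\sqrt{2N}+6V_N\le15V_N$. ∎

*Proof of Lemma 12.* Let $a_m$ be the least constant such that all affine martingale differences satisfy
$$\Big(\mathbb E\Big\|\sum_{t\le m}\xi_t\Big\|^2\Big)^{1/2}\le a_m\Sigma,\qquad\Sigma^2=\sum_{t\le m}\mathbb E\|\xi_t\|^2.$$
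The sequence $a_m$ is nondecreasing and at most $\sqrt m$. Grouping terms into blocks gives $a_{mm'}\le a_ma_{m'}$.

*A gain from FTL.* Put $H=\sum_t\|\xi_t\|$ and $D=\max_t\|\xi_t\|$. For $s=\pm1$, let $x_t^s$ maximise $s\sum_{i<t}\xi_i$, with ties broken by a fixed rule, and put $Z^s=s\sum_t\xi_t(x_t^s)$. When $D>0$, these are FTL actions for the losses $(\|\xi_t\|-s\xi_t)/(2D)$. The hypothesis gives
$$H-Z^s\le A\Big(2D+H-\max_Ks\sum_t\xi_t\Big).$$
Consequently, also when $D=0$,
$$\Big\|\sum_t\xi_t\Big\|\le(1-1/A)H+2D+|Z^{+1}|+|Z^{-1}|.$$
The $L^2$ norm of $H$ is at most $\sqrt m\,\Sigma$. Those of $D$ and $Z^s$ are at most $\Sigma$, since $x_t^s$ is predictable. Thus $a_m\le(1-1/A)\sqrt m+4$.

*Iteration.* At $m_0=\lceil64A^2\rceil$, this gives $\sqrt{m_0}\,a_{m_0}\le(1-\frac1{2A})m_0\le m_0^\gamma$. For $m_0^j\le m<m_0^{j+1}$, submultiplicativity yields
$$\sqrt m\,a_m\le\lceil m/m_0^j\rceil m_0^{j\gamma}\le2m^\gamma m_0^{1-\gamma}\le4m^\gamma.$$
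Split $mn$ martingale differences of norm at most one into $m$ blocks of length $n$. By Lemma 11(b), each block sum has $L^2$ norm at most $8V_n$. Lemma 11(a) then gives $V_{mn}\le8\sqrt m\,a_mV_n\le32m^\gamma V_n$. ∎

### B.2 Summing the layers

*Proof of Proposition 13.* Take a random loss sequence with $\Delta_T\le n$, and form the layers of Section 4.2. Constants below depend only on $\rho$.

*Size of a layer.* Suppose layer $j$ has $J_j$ resets and $N_j$ losses. Consider the losses assigned to it while $e^j$ is fixed, omitting the one that triggers the next reset. Their sum is at most $\Gamma ne^j$. By the definition of $\rho$, their $\|\cdot\|_{e^j}$ norms sum to at most $\rho\Gamma n$. Each norm exceeds $2^{-j}$. Restoring the omitted losses, we obtain
$$N_j\le2\rho\Gamma2^j(J_j+1)n,\qquad F^j\le1+N_j/n\le3\rho\Gamma2^j(J_j+1).$$
Lemma 10, applied to the successive values of $e^j$, gives
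$$J_j\le(j+y)^{k+1},\qquad y=2+\log_2\bigl(3\rho\Gamma(J_j+1)\bigr).$$
If $y\le j$, then $J_j\le(2j)^{k+1}$. Otherwise $J_j\le(2y)^{k+1}$, which bounds $J_j$ by a constant. So there is an integer $B=B(\rho)$ such that, on every path,
$$J_j+1\le Bj^{k+1},\qquad N_j\le m_jn,\qquad m_j=Bj^{k+1}2^j.\tag{7}$$

*One piece.* Fix $j\ge1$ and $i\ge0$. Let $g_t=\ell_t$ if this loss is assigned to layer $j$ and $e^{j-1}$ has been reset exactly $i$ times before round $t$. Otherwise let $g_t=0$.

Let $\tau$ be the round of the $i$th reset of $e^{j-1}$, with $\tau=0$ for $i=0$ and $\tau=\infty$ if it never occurs. This is a stopping time, and $g_t=\mathbb E_{t-1}g_t=0$ for $t\le\tau$.

Condition on the history up to a finite $\tau$. The envelope $e$ installed then is fixed. By (3), the functions $2^{j-1}g_t/e$ are losses on $K_e$, and $e(u_\star)\le2$. By (7), at most $m_jn$ of them are nonzero. Lemma 11(c) on $K_e$ gives
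$$\mathbb E\sum_t(\mathbb E_{t-1}g_t-g_t)(u_\star)\le2\cdot2^{1-j}\cdot15\,\bar V_{m_jn}(K).$$

*All pieces.* Theorem 2(a) holds on every $K_e$ with $A=6\rho8^\rho$. Lemma 12 therefore gives $\bar V_{m_jn}\le32m_j^\gamma\bar V_n$, with $\gamma=\gamma(\rho)<1$. The pieces sum to $\ell_t$, and by (7) only indices $i<Bj^{k+1}$ occur. Lemma 11(a) now yields
$$R_n(K)\le1920\,\bar V_n(K)\sum_{j\ge1}(Bj^{k+1})^{1+\gamma}\,2^{-(1-\gamma)j}.$$
The series converges. ∎

### B.3 Unknown slack

*Proof of Theorem 1.* The last display of the theorem follows from (1), Proposition 13 and Lemma 12, applied to each $K_e$.

For $i\ge0$, let $n_i$ be the largest $n$ with $\bar V_n\le2^i$. It is finite and positive by (1). In epoch $i$, run a fresh optimal learner for slack budget $n_i+1$. End the epoch once the slack of its own losses exceeds $n_i$. Slack grows by at most one per round, so the budget is respected. By Proposition 13, the epoch has regret at most $C(\rho)(2^i+1)$.

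Across epochs, regret is subadditive and slack is superadditive. If the current epoch is $I$, the total regret is $O_\rho(2^I)$. If $I\ge1$, then $\Delta_T>n_{I-1}$, and so $\bar V_{\lceil\Delta_T\rceil}>2^{I-1}$. ∎

## Appendix C. Lower bounds

*Proof of Proposition 14.* *Nearly distinguishable actions.* Put $s=8^n$. Choose an envelope $e$ and nonzero $f_i\ge0$ with $\sum_if_i\le e$ and $\sum_i\|f_i\|_e>s$. For each $w\in\{0,1\}^n$, independently draw an index $I_w$ with probabilities proportional to $\|f_i\|_e$. Let $z_w$ maximise $f_{I_w}/e$, and put
$$g_w=f_{I_w}/\|f_{I_w}\|_e+e/s.$$
Then $g_w>0$, $g_w(z_w)\ge e(z_w)$ and $\mathbb Eg_w\le2e/s$. By independence, some outcome satisfies
$$\sum_w\sum_{w'\ne w}\frac{g_{w'}(z_w)}{e(z_w)}\le\frac{2\cdot4^n}s\le\frac1n.$$
Fix that outcome, and put $e'=\sum_wg_w$.

*The losses.* Draw $w$ uniformly and play, on $K_{e'}$,
$$\ell_t=\sum_{w':\,w'_t\ne w_t}g_{w'}/e'.$$
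This loss depends only on $w_t$, and its two possible values sum to one. Every learner therefore has expected loss $1/2$ per round. Since $e'(z_w)\ge e(z_w)$, the image of $z_w$ has loss at most $1/n$ per round. ∎

*Proof of Proposition 4.* Index the coordinates by $0,\dots,d$. Let $K$ be the convex hull of $B_2^{d+1}$ and the points $\pm z_w$, where
$$z_w=\bigl(1+\eta,\ \sqrt{\eta/d}\;w\bigr),\qquad w\in\{\pm1\}^d.$$
These points have norm at most $1+2\eta$. Loss gradients have norm at most $1/2$, so projected gradient descent gives $V_n\le2\sqrt n$.

Draw $w$ uniformly. For $1\le t\le d$, put $\psi_t(x)=x^{(0)}+\sqrt\eta\,w_tx^{(t)}$. Its maximum on $K$ is $h=1+\eta+\eta/\sqrt d\le3$, attained at $z_w$. The losses $\ell_t=(1-\psi_t/h)/2$ therefore have slack zero. Every action has $x^{(0)}\le1+\eta$, so each round costs the learner at least $\eta/(2h\sqrt d)$ in expectation. Summing over $d$ rounds proves the claim. ∎

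## Appendix D. Norm balls and barriers

*Proof of Proposition 15(a).* Constants depend only on $p$. Put $r=p/(p-1)$. Write $P_s=\|\cdot\|_s^s/s$ for the vector or Schatten norm, and $D_s$ for its Bregman divergence.

*A two-term estimate.* For $s\ge2$, the function $P_s$ is twice continuously differentiable, and
$$D_s(z+v,z)\asymp_s\langle\nabla^2P_s(z)v,v\rangle+\|v\|_s^s.\tag{8}$$
For scalars, the left side is $(s-1)v^2\int_0^1(1-t)|z+tv|^{s-2}\,dt$. The integral is comparable to $|z|^{s-2}+|v|^{s-2}$ by homogeneity and compactness. Integration gives (8) in every $L_s$ space.

Both sides of (8) depend only on the norm restricted to the real span of $z$ and $v$. For Schatten norms, every such span embeds isometrically in an $L_s$ space [Heinävaara, 2023, Corollary 1.5]. So (8) also holds for matrices.

*Local coordinates.* After scaling, an envelope is $e=1+\langle y,\cdot\rangle$ with $\|y\|_r<1$. Put
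$$\beta=\tfrac1r-P_r(y)>0,\quad x=\nabla P_r(y),\quad\lambda(w)=\frac{\langle x,w\rangle}\beta,\quad G(w)=\frac{D_r(y+w,y)}\beta.$$
Then
$$e+\langle w,\cdot\rangle\ge0\text{ on }K\iff\|y+w\|_r\le1\iff G(w)+\lambda(w)\le1.\tag{9}$$

*A model norm.* We construct a norm $|\cdot|$ satisfying
$$|w|\le C(1+G(w)),\qquad G(w)\le C\ \text{ whenever }|w|\le c.\tag{10}$$
It will be the maximum or the infimal convolution of a multiple of $\|\cdot\|_r$ and a Euclidean norm.

For $r\ge2$, take $|w|=\max\{\beta^{-1/r}\|w\|_r,\|w\|_H\}$, where
$$\|w\|_H^2=\langle\nabla^2P_r(y)w,w\rangle/\beta+\eta\|w\|_2^2.$$
Here $\eta>0$ is chosen so that $\eta\|w\|_2^2\le\beta^{-2/r}\|w\|_r^2$ for all $w$. Then (8) gives (10), with $c=1$.

For $r<2$, apply the same construction to $G_*(v)=D_p(x+v,x)/\beta$, obtaining a norm $|\cdot|_*$. Put $|w|=\sup_{|v|_*\le1}\langle v,w\rangle/\beta$. As the dual of a maximum, this is an infimal convolution of the required kind. Conjugacy of $P_p$ and $P_r$ gives
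$$G(w)=\sup_v\{\langle v,w\rangle/\beta-G_*(v)\}.$$
Restricting to $|v|_*\le1$ gives $G(w)\ge|w|-C$. The bound $G_*(v)\ge|v|_*/C-1$ gives $G(w)\le1$ for $|w|\le1/C$. This proves (10).

By (9), $\|\langle w,\cdot\rangle\|_e\le1$ holds exactly when $G(\pm w)\pm\lambda(w)\le1$ for both signs. This condition implies $|\lambda(w)|\le1$ and $G(w)\le2$. Conversely, it holds when $|w|+|\lambda(w)|$ is below a constant, by (10), convexity of $G$ and $G(0)=0$. Hence
$$\|\langle w,\cdot\rangle\|_e\asymp|w|+|\lambda(w)|.\tag{11}$$

*Asymmetry.* Write affine functions uniquely as $f=ae+\langle w,\cdot\rangle$, where $a=f(0)$. Define the linear functional $\Lambda(f)=2a-\lambda(w)$. A nonzero $f\ge0$ has $a>0$, and we scale it to $a=1$. Then (9) gives $0\le G(w)\le1-\lambda(w)$. By (10) and (11),
$$\|f\|_e\le C\bigl(1+G(w)+|\lambda(w)|\bigr)\le2C\Lambda(f).$$
Thus $\|f\|_e\le2C\Lambda(f)$ for all $f\ge0$. If $f_i\ge0$ and $\sum_if_i\le e$, it follows that $\sum_i\|f_i\|_e\le2C\Lambda(e)=4C$.

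*Horizon regret.* Let $\xi_t=a_te+\langle w_t,\cdot\rangle$, $t\le n$, be martingale differences with $\|\xi_t\|_e\le1$. Then $|a_t|\le1$, and (11) gives $|w_t|+|\lambda(w_t)|\le C$. The scalar sums $\sum_ta_t$ and $\sum_t\lambda(w_t)$ have expected modulus $O(\sqrt n)$.

A sum of $n$ martingale differences bounded by one has expected norm at most $\sqrt n$ in a Euclidean norm. In any multiple of $\|\cdot\|_r$, the corresponding bound is $8V_n(K)$, by Lemma 11(b). If $|\cdot|$ is a maximum, add these two estimates. If it is an infimal convolution, split each $w_t$ into two parts bounded in the respective norms, and subtract their conditional means. This preserves the sum and at most doubles each bound.

In both cases $\mathbb E|\sum_tw_t|=O(V_n(K)+\sqrt n)$. By (11), (1) and Lemma 11(a) on $K_e$, we obtain $V_n(K_e)=O(V_n(K))$. ∎

*Proof of Proposition 15(b).* The barrier in (N2) restricts to a $\nu'$-self-concordant barrier on every base $K_e$. By (N4), suitable affine coordinates give $B_2^d\subseteq K_e\subseteq\kappa B_2^d$, with $\kappa=O(\nu)$. Hence $\mathfrak m(K_e)\le\kappa$. Loss gradients have norm at most $1/2$, so projected gradient descent gives $V_n(K_e)\le\kappa\sqrt n$. ∎

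*Proof of Corollary 5.* Theorem 1, Proposition 15 and (1) give part (b), and give $R_n(K)\asymp_pV_n(K)$ in part (a). It remains to identify the horizon rate.

The vector and Schatten $r$-norms are uniformly smooth of power type $\min\{r,2\}$, with constants independent of $m$ [Ball et al., 1994]. Sums of $n$ bounded martingale differences therefore have expected norm $O_p(n^{1/\min\{r,2\}})$ [Pisier, 1975]. For $p\ge2$, the comparison $\|\cdot\|_2\le\|\cdot\|_r\le m^{1/2-1/p}\|\cdot\|_2$ also gives the bound $m^{1/2-1/p}\sqrt n$. Lemma 11(a) turns these into the upper bounds.

For $p\le2$, the lower bound is (1). For $p\ge2$, spread $n$ independent signs evenly over $\min\{m,n\}$ coordinates or diagonal entries, as in Mayo [2026]. The expected regret is half the expected $r$-norm of the resulting sum. By Khintchine's inequality, this has order at least $\min\{n^{1-1/p},m^{1/2-1/p}\sqrt n\}$. ∎
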